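# Submodular Relaxation for MRFs with High-Order Potentials: A Proof without LP Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Osokin and Vetrov showed that the best lower bound given by their submodular relaxation of a high-order Markov random field equals the value of an explicit linear program. Their proof rests on tightness of the standard LP-relaxation for binary submodular energies and on strong LP duality. We give a short proof that needs neither. One inequality follows by thresholding an optimal point of the program. The other, together with the existence of optimal multipliers, follows by differentiating one sum of squares. We also recover their results on permuted $\mathcal P^n$ Potts potentials and weak agreement.

**Key words:** Markov random fields, MAP-inference, Lagrangian relaxation, high-order potentials, least squares

## 1 Introduction

MAP-inference in a Markov random field (MRF) asks for a labeling of minimum energy. The problem is NP-hard, so many algorithms maximize a tractable lower bound instead. To compare such algorithms, one identifies the linear program (LP) whose value each of them computes.

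The submodular relaxation (SMR) of Osokin and Vetrov [1] is a bound of this kind for sparse high-order potentials. It has one Lagrange multiplier per node and is evaluated by a graph cut. The main theorem of [1] identifies its LP in three steps. First, the program without its consistency constraints is recognized as equivalent to Schlesinger's relaxation of a binary submodular energy. Next, tightness of that relaxation is quoted from Kolmogorov and Wainwright [2]. Finally, strong LP duality restores the consistency constraints. The argument is brief because the two quoted theorems do the work. The journal version [3, Theorem 5] also passes to a second LP, by means of a lemma, and quotes tightness. The earlier proof for associative pairwise energies [4, Appendix A] uses exactness of the min-cut LP and dualizes twice.

Another route goes through general results on Lagrangian relaxation. Geoffrion's theorem [5] equates a Lagrangian bound with an LP bound when the subproblem has the integrality property. That property can be checked by rounding all variables at a common threshold, as Bertsimas, Teo and Vohra [6] do for cuts and Boolean optimization. The same rounding defines the Lovász extension [7], which Pansari, Russell and Kumar [8] relate to LP-relaxations of MRFs. This route avoids Schlesinger's relaxation, but it still rests on LP duality or a separation theorem.

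In this paper we compare the two optimal values directly, with no intermediate program and no quoted optimization theorem. Both of our tools are classical. One is the threshold rounding just mentioned. The other is to minimize the squared violations of a system of linear inequalities, a known way to prove theorems of the alternative (see Contesse, Hiriart-Urruty and Penot [9], and the related argument of Dax [10]). For a general system, the delicate step is to show that the sum of squares has a minimizer. For SMR this is immediate, because each node can violate its consistency constraint in either direction. All that remains is to set a derivative to zero.

Section 2 fixes the notation. Section 3.1 contains the whole proof of the main theorem, and sections 3.2 and 3.3 derive the other two theorems of [1]. Section 4 concludes.

## 2 Submodular relaxation

We recall the construction of [1]. Let $(\mathcal V,\mathcal C)$ be a finite hypergraph and let $\mathcal K=\{1,\dots,K\}$ be the set of labels. Hyperedge $c$ has nodes $i^c_1,\dots,i^c_{n_c}$. The energy of a labeling $x\in\mathcal K^{\mathcal V}$ is

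$$\sum_{i\in\mathcal V}\phi_i(x_i)+\sum_{c\in\mathcal C}\phi_c(\boldsymbol x_c).$$

The unary potentials are arbitrary real numbers. Each $\phi_c$ is nonpositive and vanishes outside a set $\mathcal D^c\subseteq\mathcal K^{n_c}$, whose size we do not restrict.

To shorten the indices, call a pair $p=(c,\boldsymbol d)$ with $\boldsymbol d\in\mathcal D^c$ a *pattern*, and put

$$w_p=-\phi_c(\boldsymbol d)\ge 0,\qquad n_p=n_c,\qquad p(l)=(i^c_l,d_l).$$

SMR has a binary variable $y_{ik}$ for each node and label, and a binary variable $z_p$ for each pattern. Let $\mathcal B$ be the finite set of all binary assignments $s=(Y,Z)$, including those that give a node no label or several labels. For $s\in\mathcal B$ define

$$E(s)=\sum_{i,k}\phi_i(k)y_{ik}+\sum_p w_p\Big((n_p-1)z_p-\sum_{l=1}^{n_p}y_{p(l)}z_p\Big),\qquad g_i(s)=\sum_k y_{ik}-1. \tag{1}$$

The inference problem amounts to minimizing $E$ under the consistency constraints $g_i=0$. Relaxing them gives the Lagrangian and the SMR dual function:

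$$L(s,\Lambda)=E(s)+\sum_i\lambda_i g_i(s),\qquad D(\Lambda)=\min_{s\in\mathcal B}L(s,\Lambda),\qquad \Lambda\in\mathbb R^{\mathcal V}. \tag{2}$$

## 3 Theoretical properties

The linear program is obtained from (1) by replacing each product $y_{p(l)}z_p$ with a new variable $u_{pl}$, written $z_l^{c,\boldsymbol d}$ in [1]. Below, $[\cdot]$ denotes the indicator of a condition.

### 3.1 General case

**Theorem 1** ([1, Theorem 1]). *The function $D$ attains its maximum, and this maximum equals the value of the linear program*

$$\min_{Y,Z,U}\quad Q(Y,Z,U)=\sum_{i,k}\phi_i(k)y_{ik}+\sum_p w_p\Big((n_p-1)z_p-\sum_{l=1}^{n_p}u_{pl}\Big) \tag{3}$$

$$\text{s.t.}\quad y_{ik},\,z_p\in[0,1],\qquad u_{pl}\le z_p,\qquad u_{pl}\le y_{p(l)}\qquad\forall\, i,k,p,l, \tag{4}$$

$$\sum_k y_{ik}=1\qquad\forall\, i. \tag{5}$$

*Proof.* The program is feasible. Raising a negative $u_{pl}$ to zero preserves feasibility and does not increase $Q$, so by compactness there is an optimal point $(Y^*,Z^*,U^*)$. Let $v$ be its value.

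*Every $\Lambda$ has $D(\Lambda)\le v$.* For $t\in[0,1)$ let $s_t\in\mathcal B$ have entries $[y^*_{ik}>t]$ and $[z^*_p>t]$. Their integrals over $t$ are $y^*_{ik}$ and $z^*_p$, and

$$\int_0^1[y^*_{p(l)}>t]\,[z^*_p>t]\,dt=\min\{y^*_{p(l)},z^*_p\}\ge u^*_{pl}.$$

Since $w_p\ge0$, the integral of $E(s_t)$ is at most $v$. By (5), the integral of $g_i(s_t)$ is zero. Hence

$$D(\Lambda)\le\int_0^1L(s_t,\Lambda)\,dt\le v. \tag{6}$$

*Some $\Lambda$ has $D(\Lambda)\ge v$.* Let $K\ge2$, and put

$$r_s(\Lambda)=\max\{0,\;v-L(s,\Lambda)\},\qquad \Phi(\Lambda)=\sum_{s\in\mathcal B}r_s(\Lambda)^2 .$$

Given $\Lambda$, take an assignment $s$ with two labels at each node where $\lambda_i<0$ and no label at the other nodes. It has $L(s,\Lambda)=E(s)-\sum_i|\lambda_i|$, so $\Phi(\Lambda)\to\infty$ as $\|\Lambda\|\to\infty$. The continuously differentiable function $\Phi$ therefore has a minimizer $\Lambda^*$, at which

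$$0=-\frac12\,\frac{\partial\Phi}{\partial\lambda_i}(\Lambda^*)=\sum_{s}r_s(\Lambda^*)\,g_i(s)\qquad\forall\, i. \tag{7}$$

Suppose that the numbers $r_s(\Lambda^*)$ are not all zero, and normalize them to a probability distribution $\pi$ on $\mathcal B$. The $\pi$-averages of $y_{ik}$, $z_p$ and $y_{p(l)}z_p$ form a feasible point of the program: (4) holds for each $s$ before averaging, and (5) is (7). The value of $Q$ at this point is the average of $E$. Thus

$$v\le\sum_s\pi_sE(s)=\sum_s\pi_sL(s,\Lambda^*)<v,$$

where the equality uses (7), and the last step holds because $\pi_s>0$ only when $L(s,\Lambda^*)<v$. This is a contradiction. So every $r_s(\Lambda^*)$ vanishes, which means that $D(\Lambda^*)\ge v$.

In the degenerate case $K=1$, take all $\lambda_i=-M$ with $M$ large. If all $y_{i1}=1$, then $s$ together with its products is feasible, and $L(s,\Lambda)=E(s)\ge v$. Every other $s$ has $L(s,\Lambda)\ge E(s)+M\ge v$. ∎

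The proof uses only that $E$ is an affine function plus products of two variables with nonpositive coefficients. It therefore applies unchanged to any such $E$, with one variable $u$ per product, bounded above by both factors. This includes the submodular pairwise terms and the robust pattern-based potentials of [3, section 4].

### 3.2 Permuted $\mathcal P^n$ Potts

The relaxation of Komodakis and Paragios [11] assigns to each hyperedge a probability distribution $\mu_c$ on $\mathcal K^{n_c}$. It minimizes, over these distributions and over $Y\ge0$ satisfying (5),

$$\sum_{i,k}\phi_i(k)y_{ik}+\sum_{c,\boldsymbol k}\phi_c(\boldsymbol k)\mu_c(\boldsymbol k)\qquad\text{s.t.}\quad\sum_{\boldsymbol k:\,k_l=k}\mu_c(\boldsymbol k)=y_{i^c_lk}\quad\forall\, c,l,k. \tag{8}$$

In [1] the comparison with it is phrased by adding to (3)–(5) the constraints

$$\sum_{\boldsymbol k:\,k_l=k}u_{(c,\boldsymbol k),l}=y_{i^c_lk}\qquad\forall\, c,l,k, \tag{9}$$

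where the new variables, those with $\boldsymbol k\notin\mathcal D^c$, have zero cost. We treat both formulations, using the standard completion of a partial coupling by a product measure. See [3, section 6.2.2] for another treatment and [4] for the pairwise case.

**Definition 1.** *A potential $\phi_c$ is permuted $\mathcal P^n$ Potts if distinct members of $\mathcal D^c$ disagree in every coordinate.*

**Theorem 2** ([1, Theorem 2]). *If every $\phi_c$ is permuted $\mathcal P^n$ Potts, then program (3)–(5), (9) and program (8) both have value $\max D$.*

*Proof.* Call the two values $v'$ and $v''$. A feasible point of (8) gives a feasible point of (3)–(5), (9) of the same cost, by setting $z_{(c,\boldsymbol k)}=u_{(c,\boldsymbol k),l}=\mu_c(\boldsymbol k)$. So $v\le v'\le v''$, and by theorem 1 it suffices to show that $v''\le v$.

Put $m_p=\min_l y^*_{p(l)}$. One of the $u^*_{pl}$ is at most $m_p$ and the other $n_p-1$ are at most $z^*_p$. Therefore

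$$v\ge\sum_{i,k}\phi_i(k)y^*_{ik}-\sum_pw_pm_p. \tag{10}$$

Fix $c$ and place mass $m_{(c,\boldsymbol d)}$ on each $\boldsymbol d\in\mathcal D^c$. The mass still missing from the $l$-th marginal at label $k$ is

$$a_{lk}=y^*_{i^c_lk}-\sum_{\boldsymbol d\in\mathcal D^c:\,d_l=k}m_{(c,\boldsymbol d)}.$$

By definition 1 the sum has at most one term, so $a_{lk}\ge0$. The total $\rho=\sum_ka_{lk}=1-\sum_{\boldsymbol d}m_{(c,\boldsymbol d)}$ does not depend on $l$. If $\rho>0$, add mass $\rho\prod_l(a_{lk_l}/\rho)$ to every $\boldsymbol k\in\mathcal K^{n_c}$. If $\rho=0$, add nothing. The resulting distribution $\mu_c$ has the required marginals, and $\mu_c(\boldsymbol d)\ge m_{(c,\boldsymbol d)}$ on $\mathcal D^c$. The cost of $(Y^*,\mu)$ in (8) is thus at most the right-hand side of (10). ∎

### 3.3 Consistency

Let $Z_{ik}(\Lambda)$ be the set of values that $y_{ik}$ takes on the minimizers of $L(\cdot,\Lambda)$.

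**Definition 2.** *A point $\Lambda$ satisfies weak agreement if every node $i$ has a label $k$ such that $1\in Z_{ik}(\Lambda)$ and $0\in Z_{ik'}(\Lambda)$ for all $k'\ne k$.*

For the next statement, [1] refers to a perturbation argument from [4]. Here it is the equality case of (6).

**Theorem 3** ([1, Theorem 3]). *Every maximizer $\Lambda$ of $D$ satisfies weak agreement.*

*Proof.* By theorem 1, equality holds in (6). The map $t\mapsto s_t$ takes each of its values on an interval of positive length, so every $s_t$ minimizes $L(\cdot,\Lambda)$. Given $i$, choose $k$ with $y^*_{ik}>0$. Then $s_0$ has $y_{ik}=1$. By (5), $y^*_{ik'}<1$ for all $k'\ne k$, so $s_t$ has $y_{ik'}=0$ for $t$ close to 1. ∎

## 4 Conclusion

The equality between the SMR bound and its linear program comes from two averages of binary assignments. Averaging the level sets of an LP optimum shows that no multipliers exceed the LP value. Averaging with least-squares residuals as weights shows that some multipliers reach it. The only outside facts needed are that a continuous function attains its minimum on a compact set and that the gradient vanishes at an unconstrained minimum.

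## References

1. Osokin, A., Vetrov, D.: Submodular relaxation for MRFs with high-order potentials. In: ECCV Workshops. (2012)
2. Kolmogorov, V., Wainwright, M.: On the optimality of tree-reweighted max-product message passing. In: UAI. (2005)
3. Osokin, A., Vetrov, D.: Submodular relaxation for inference in Markov random fields. IEEE TPAMI **37** (2015); arXiv:1501.03771
4. Osokin, A., Vetrov, D., Kolmogorov, V.: Submodular decomposition framework for inference in associative Markov networks with global constraints. In: CVPR. (2011); arXiv:1103.1077
5. Geoffrion, A.M.: Lagrangean relaxation for integer programming. Mathematical Programming Study **2** (1974) 82–114
6. Bertsimas, D., Teo, C., Vohra, R.: On dependent randomized rounding algorithms. Operations Research Letters **24** (1999) 105–114
7. Lovász, L.: Submodular functions and convexity. In: Mathematical Programming: The State of the Art. Springer (1983) 235–257
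8. Pansari, P., Russell, C., Kumar, M.P.: Worst-case optimal submodular extensions for marginal estimation. arXiv:1801.06490 (2018)
9. Contesse, L., Hiriart-Urruty, J.-B., Penot, J.-P.: Least squares solutions of linear inequality systems: a pedestrian approach. RAIRO Operations Research **51** (2017) 567–575
10. Dax, A.: An elementary proof of Farkas' lemma. SIAM Review **39** (1997) 503–507
11. Komodakis, N., Paragios, N.: Beyond pairwise energies: Efficient optimization for higher-order MRFs. In: CVPR. (2009)
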